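\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{Inference on the average treatment effect at nearly the oracle variance when the instrumental basis functions are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adjusting for instruments inflates the variance of treatment effect estimators. The outcome highly adaptive lasso screens out instruments at the level of single indicator basis functions. The resulting estimator is known to be asymptotically linear under high-level rate conditions on the fitted regressions. We construct an estimator that needs no rate conditions, no smoothness of the propensity score and no minimal signal strength. Under standard boundedness conditions, it is asymptotically linear with a valid Wald interval for every outcome regression of finite variation norm. Its asymptotic variance never exceeds the nonparametric bound. It is also at most $1+\epsilon$ times that of an oracle who knows the best model whose knots form a union of $s$ product sets, where $\epsilon>0$ and $s<\infty$ are arbitrary. With one covariate, this is the oracle who knows every instrumental basis function. We also cover cases in which the nonparametric bound is infinite. Neither restriction can be removed: $\epsilon=0$ is unattainable, and with two or more covariates $s=\infty$ is unattainable even up to a constant factor.
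\end{abstract}

\section{Introduction}

Estimators of the average treatment effect (ATE) from observational data adjust for covariates through the outcome regression, the propensity score, or both. Covariates that predict the treatment but not the outcome, known as instruments, make the weights more variable without removing any bias. \citet{shortreed} therefore proposed to let the outcome regression decide which covariates enter the propensity score.

\citet{ju} carried this idea to the nonparametric setting using the highly adaptive lasso (HAL; \citealp{hal}). HAL writes a function as a mixture of indicator basis functions, and those absent from the outcome regression are called \emph{instrumental basis functions}. Their outcome highly adaptive lasso (OHAL) aims to drop these from the propensity score. Their main theorem states that a targeted estimator based on OHAL is asymptotically linear, and it may be super-efficient. The theorem assumes rates of convergence for several fitted and unobserved regressions, and these are not derived from assumptions on the distribution of the data.

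Later results on super-efficient inference rest on conditions of a similar kind. \citet{bcv} regress the treatment on the fitted outcome regression, under rate conditions. \citet{calib} weaken the rate requirements for doubly robust inference, under a partial orthogonality condition on the fits. \citet{adml} give a general theory of efficiency in a learned submodel. It requires the selected model to approximate an oracle model well enough, which they verify under sieve, sparsity or feature learning assumptions. \citet{dope} and \citet{waag} study outcome-adapted representations of the covariates. The latter prove normality about a data-dependent target, and transfer it to the true target when the representation error is negligible. In a different line of work, balancing weights give efficiency with no smoothness of the propensity score \citep{hmz,hw}, but for a class of outcome regressions that is fixed in advance.

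In this work, we determine how much of the gain from removing instrumental basis functions is available to a procedure that must be valid for \emph{every} outcome regression in the HAL model. We construct an estimator whose variance is within a factor $1+\epsilon$ of the best over an uncountable family of submodels (Theorem~\ref{main}). The family covers instrumental variables, flat stretches with unknown endpoints, absent interactions and sparse step functions. The estimator refines a grid until a lower bound on the oracle variance shows that little more can be gained. An approximation theorem for the HAL basis shows that the refinement stops at a finite level. We then prove that the factor cannot be $1$ and that, with two or more covariates, the family cannot be enlarged to all step functions, whatever factor is allowed (Theorem~\ref{lower}).

Section~\ref{sec:back} gives background. Section~\ref{sec:meth} defines the oracle and the estimator and states the results. Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

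\section{Background}\label{sec:back}

\subsection{Identification and influence functions}

The data are independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W\in[0,1]^p$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Let $\nu$ be the law of $W$, and let
\begin{gather*}
\bar Q_0(w)=\E(Y\mid A=1,W=w),\qquad v_0(w)=\var(Y\mid A=1,W=w),\\
\bar G_0(w)=\pr(A=1\mid W=w).
\end{gather*}
We write $Pf=\int f\,dP$ for any measure $P$, and $P_n$ for the empirical distribution. Our target is $\psi_0=\nu\bar Q_0$, which under the usual causal assumptions is the mean outcome under treatment. The ATE is handled by repeating the construction in the control arm and subtracting.

For a weight function $\alpha$, put
\[
D_\alpha(O)=A\alpha(W)\{Y-\bar Q_0(W)\}+\bar Q_0(W)-\psi_0,\qquad \|\alpha\|_0^2=P_0(Av_0\alpha^2).
\]
Then $\var D_\alpha=\|\alpha\|_0^2+\var\bar Q_0(W)$. The choice $\alpha=1/\bar G_0$ gives the nonparametric efficient influence function, whose variance we denote by $\sigma_0^2\le\infty$.

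\subsection{Highly adaptive lasso}

For a \emph{knot} $u\in[0,1]^p$, let $\phi_u(w)=I(w\ge u)$, where the inequality is coordinatewise. Note that $\phi_0=1$ and $\phi_u\phi_{u'}=\phi_{u\vee u'}$. A c\`adl\`ag function of finite sectional variation norm is a mixture of these functions. We assume throughout that
\begin{enumerate}
\item[C1.] $\bar Q_0=\int\phi_u\,d\mu_0(u)$ for a signed measure $\mu_0$ of finite total variation $\|\mu_0\|_v$;
\item[C2.] $\bar G_0(W)>0$ and $v_0(W)\ge c$ almost surely, for some $c>0$.
\end{enumerate}
Neither $\|\mu_0\|_v$ nor $c$ is known. Let $S$ be the closed support of $\mu_0$, together with the origin. The instrumental basis functions are the $\phi_u$ with $u\notin S$. We write $\F(U,M)$ for the set of finite sums $\sum_lb_l\phi_{u_l}$ with $u_l\in U$ and $\sum_l|b_l|\le M$.

\subsection{Inference based on OHAL}\label{sec:ohal}

Theorem 1 of \citet{ju} gives an influence function $D_\alpha$, where $\alpha$ is the inverse of the limit $\bar G(\bar Q_0)$ of the OHAL fit, minus a correction that is a function of $\bar Q_0$. We denote its variance by $\tau_0^2$. Besides Donsker conditions, the theorem assumes rates for the outcome regression fit $\bar Q_n$, the OHAL fit and the fitted correction. It also assumes that certain conditional means given the pair $(\bar Q_n,\bar Q_0)$ approach those given $\bar Q_0$ alone at a prescribed rate.

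In the example that motivates OHAL, the limit is a \emph{pooled} propensity score. By this we mean $\pr(A=1\mid\mathcal G)$ for a $\sigma$-field $\mathcal G\subset\sigma(W)$ that makes every $\phi_u$ with $u\in S$ measurable. The correction is then zero.

\section{Methodology}\label{sec:meth}

\subsection{The oracle variance}

Let $U$ be a set of knots containing the origin. We say that $\alpha$ \emph{balances} $U$ if $P_0\{(A\alpha-1)\phi_u\}=0$ for all $u\in U$. Let $d\kappa=(\bar G_0/v_0)\,d\nu$, a finite measure equivalent to $\nu$, and let $H(U)$ be the closed span of $\{\phi_u:u\in U\}$ in $L^2(\kappa)$. Define
\begin{equation}\label{dual}
J(U)=\inf\{\|\alpha\|_0^2:\alpha\text{ balances }U\}
=\sup_{M\ge0}\ \sup_{h\in\F(U,M)}(2\nu h-\kappa h^2),
\end{equation}
and $V(U)=J(U)+\var\bar Q_0(W)$. To check the equality in (\ref{dual}), put $g=v_0\alpha$. Then $\|\alpha\|_0^2=\kappa g^2$, and balance means that $\kappa(gh)=\nu h$ on the span. By the Riesz theorem, either side is finite exactly when some $g_U\in H(U)$ has this property. Both sides then equal $\kappa g_U^2$, and the unique optimal weight is $\alpha_U=g_U/v_0$.

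The function $V$ increases with $U$, and $V([0,1]^p)=\sigma_0^2$. We call $V(S)$ the \emph{oracle variance}. The inverse of a pooled propensity score balances $S$. Hence $V(S)\le\tau_0^2$ whenever the OHAL limit is pooled.

A variance below $V(S)$ can only be exceptional. Suppose $Y$ is binary, take $h\in\F(S,M)$, and consider the path
\begin{equation}\label{path}
d\nu_\theta=\{1+\theta(\bar Q_0-\psi_0)\}\,d\nu,\qquad \bar Q_\theta=\bar Q_0+\theta h,
\end{equation}
which adds no knots. Its Cram\'er--Rao bound is continuous in $\theta$, and at zero is at least $\var\bar Q_0+2\nu h-\kappa h^2$. By (\ref{dual}) the supremum of this quantity is $V(S)$. An estimator with a Normal limit at every $\theta$ respects the Cram\'er--Rao bound at almost every $\theta$ \citep[Theorem 8.9]{vdv}.

\subsection{Stable sets of knots}

The \emph{cells} of level $k\ge1$ are the $p$-fold products of the sets $\{0\},(0,2^{-k}],\dots,(1-2^{-k},1]$. Let $\mathcal U_k$ be the collection of unions of such cells that contain the origin. For a closed set $T\ni0$, let $T^{(k)}$ be the union of the cells that meet $T$. These sets decrease in $k$, so $V^+(T)=\lim_kV(T^{(k)})$ exists and lies between $V(T)$ and $\sigma_0^2$. We call $T$ \emph{stable} if $V^+(T)=V(T)$. Our remaining conditions are
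\begin{enumerate}
\item[C3.] $V^+(S)<\infty$;
\item[C4.] $W$ has a Lebesgue density that is positive almost everywhere on $[0,1]^p$.
\end{enumerate}
Condition C3 is weaker than $\sigma_0^2<\infty$. Under C4 we take $\mu_0$ to be concentrated on $[0,1)^p$, since all other basis functions vanish almost surely. This makes $\mu_0$ unique.

A \emph{product set} has the form $T_1\times\dots\times T_p$, where the $T_j\subset[0,1]$ are arbitrary closed sets. We call the design \emph{product-like} if the measure $\bar G_0\,d\nu$ lies between two positive multiples of a product measure. This holds, for instance, if $\bar G_0$ and the density of $W$ are bounded away from zero and infinity.

\begin{proposition}\label{stable}
Assume C2 and C4. A closed set $T\ni0$ with $V^+(T)<\infty$ is stable if (a) it is finite, or (b) it is a product set, or (c) it is a finite union of product sets and the design is product-like.
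\end{proposition}

For finite $s$, let $\T_s$ consist of the unions of at most $s$ product sets, subject to the union containing the origin. Let $\T_\infty$ consist of all closed sets containing the origin. Our benchmark is
\[
V_s=\inf\{V(T):S\subset T\in\T_s\},
\]
which equals $V(S)$ whenever $S\in\T_s$. The family $\T_1$ describes every combination of instrumental variables and flat stretches in single covariates, and $\T_1=\T_\infty$ if $p=1$. The family $\T_p$ adds the additive models, $\T_{2^p}$ adds every pattern of interactions, and $\T_s$ contains every set of $s$ knots that includes the origin.

\subsection{Proposed estimator}

Fix $\epsilon>0$ and $1\le s\le\infty$. Out of $N$ observations, set aside $m=\lfloor N^{1/2}\rfloor$ and call the others $O_1,\dots,O_n$. A weight vector $\gamma\in\mathbb R^n$ is treated as a function on the sample, and only its treated entries matter.

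\medskip\noindent{\it Estimate the conditional variance and screen sets of knots}
\begin{enumerate}
\item[(i)] Take the finest partition of $[0,1]^p$ into at most $m^{1/4}$ equal dyadic cubes. On a cube with at least $m^{1/2}$ treated set-aside observations, let $v_n$ be $1/m$ plus the empirical variance of their outcomes. Elsewhere let $v_n=1$. Put $\|\gamma\|_n^2=P_n(Av_n\gamma^2)$.
\item[(ii)] In the manner of the Dantzig selector \citep{ct}, define
\[
\rho_n(U,M)=\min_{f\in\F(U,M)}\ \sup_{u\in[0,1]^p}|P_n\{A(Y-f)\phi_u\}|.
\]
Let $M_n$ be the least positive integer with $\rho_n([0,1]^p,M_n)\le n^{-1/4}$, and let $\bar Q_n$ be a corresponding minimizer. Such an integer exists because the basis can interpolate any values at distinct points. \emph{Accept} a pair $(k,U)$, with $k\le n$ and $U\in\mathcal U_k$, if $\rho_n(U,kM_n)\le n^{-1/4}$.
\end{enumerate}
{\it Compute weights at each resolution}
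\begin{enumerate}
\item[(iii)] For each $U$, let $\gamma_{U,n}$ attain the minimum
\[
J_n(U)=\min_\gamma\ \{\|\gamma\|_n^2+nI_U(\gamma)^2\},\qquad I_U(\gamma)=\sup_{u\in U}|P_n\{(A\gamma-1)\phi_u\}|.
\]
\item[(iv)] Fix $r\le n$. For each accepted pair $j=(k,U)$, put $\gamma_j=\gamma_{U,n}$ and $c_j=J_n(U)+(k-r)_+$. Let $\gamma_{r,n}=\sum_j\lambda_j\gamma_j$, where the probability vector $\lambda$ minimizes
\[
\Gamma_n(\lambda)=\Big\|\sum_j\lambda_j\gamma_j\Big\|_n^2+\sum_j\lambda_jc_j .
\]
\end{enumerate}
{\it Bound the oracle variance from below}
\begin{enumerate}
\item[(v)] Let $\delta_{r,n}$ be the supremum of $P_n\{(1+A/v_n)|\phi_u-\phi_{u'}|\}$ over $\|u-u'\|_\infty\le2^{-r}$, and put
\[
\ell_{r,n}(U)=\sup_{M\ge0}\ \sup_{h\in\F(U,M)}\{2P_nh-P_n(Ah^2/v_n)-2(M+M^2)\delta_{r,n}\}.
\]
Let $L_{r,n}$ be the least value of $\ell_{r,n}(T^{(r)})$ over the $T\in\T_s$ for which $(r,T^{(r)})$ is accepted.
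\end{enumerate}
{\it Combine the resolutions}
\begin{enumerate}
\item[(vi)] Put $a_{r,n}=\{(1+\epsilon)L_{r,n}-\|\gamma_{r,n}\|_n^2\}_+$. Let $b_{0,n}=0$, $b_{n,n}=1$, and $b_{r,n}=\min(1,a_{1,n}+\dots+a_{r,n})$ for $0<r<n$. Set
\begin{gather*}
\gamma_n^*=\sum_{r=1}^n(b_{r,n}-b_{r-1,n})\gamma_{r,n},\\
\psi_n^*=P_n(A\gamma_n^*Y),\qquad \tau_n^2=\|\gamma_n^*\|_n^2+\var_{P_n}\bar Q_n(W).
\end{gather*}
\end{enumerate}

Step (iii) is a version of the minimax weights of \citet{hmz} and \citet{hw}. The difficulty lies in choosing the resolution. A fixed grid may leave a large part of the gain unused, while a grid refined without limit may drop basis functions that are too weak to detect but strong enough to cause bias. Step (v) evaluates the right side of (\ref{dual}), less the most that could be lost by moving each knot within its cell. Step (vi) gives weight only to resolutions that come within a factor $1+\epsilon$ of this bound. Under stability it uses boundedly many resolutions, so only finitely many tests need to be correct. The averaging in steps (iv) and (vi) keeps the estimator asymptotically linear in the presence of ties.

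\subsection{Statistical inference}

We first describe a fixed resolution. Here the law of $W$ is arbitrary, so the covariates may be discrete.

\begin{proposition}\label{fixed}
Assume C1--C3 and fix $r$. There is a function $\alpha_r$ with $\|\alpha_r\|_0<\infty$ such that $\|\gamma_{r,n}-\alpha_r\|_n=\op(1)$ and
\[
P_n(A\gamma_{r,n}Y)-\psi_0=P_nD_{\alpha_r}+\op(n^{-1/2}).
\]
Moreover $\var D_{\alpha_r}\le\sigma_0^2$, and $\var D_{\alpha_r}\le V(S^{(r)})$ if $r\ge\|\mu_0\|_v$. Under C4 the last bound holds for every $r$, and $\alpha_r$ balances $S$.
\end{proposition}

Our main result concerns the full procedure.

\begin{theorem}\label{main}
Assume C1--C4 and one of the following:
\begin{enumerate}
\item[(a)] $s<\infty$, $\sigma_0^2<\infty$ and the design is product-like;
\item[(b)] $s=1$ and $\sigma_0^2<\infty$;
\item[(c)] $s\le\infty$ is arbitrary and $S$ is stable.
\end{enumerate}
Then there is a function $\alpha^*$ balancing $S$ such that
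\[
\psi_n^*-\psi_0=\frac1n\sum_{i=1}^nD_{\alpha^*}(O_i)+\op(n^{-1/2}).
\]
Hence $n^{1/2}(\psi_n^*-\psi_0)$ has a mean-zero Normal limit. Its variance $\tau_*^2$ satisfies
\[
V(S)\le\tau_*^2\le(1+\epsilon)V_s\qquad\text{and}\qquad\tau_*^2\le V(S^{(1)})\le\sigma_0^2 .
\]
Finally, $\tau_n^2\to\tau_*^2$ in probability, so $\psi_n^*\pm z_{1-a/2}\tau_nn^{-1/2}$ has asymptotic coverage $1-a$.
\end{theorem}

In cases (a) and (b), C3 is automatic, and nothing is asked of $\bar Q_0$ beyond a finite variation norm. If $p=1$, case (c) always applies by Proposition~\ref{stable}, and $V_s=V(S)$. The bound $V(S^{(1)})$ shows that instrumental variables and absent interactions are exploited without the factor $1+\epsilon$, because the faces of the cube through the origin are unions of cells. If there are no instrumental basis functions, then $\alpha^*=1/\bar G_0$ and the estimator is efficient.

\subsection{Limits of adaptation}

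For a known propensity score $\bar G$, let $\mathcal M(\bar G)$ be the model in which $Y$ is binary, $W$ has a density with values in $[1/2,2]$, and $\bar Q_0$ has values in $[1/4,3/4]$ with $\|\mu_0\|_v\le1$. If $\bar G$ is bounded away from zero, Theorem~\ref{main}(a) applies throughout this model. Call a distribution a \emph{step distribution} if its set $S$ is finite. Call an estimator $\psi_n$ \emph{everywhere Normal} if $n^{1/2}(\psi_n-\psi_0)$ has a mean-zero Normal limit at each fixed distribution in the model.

\begin{theorem}\label{lower}
(a) Let $p\ge1$ and $\bar G(w)=(1+w_1)/3$. No everywhere Normal estimator in $\mathcal M(\bar G)$ has asymptotic variance at most $V(S)$ at every step distribution.

(b) Let $p\ge2$, $1\le B<\infty$ and $0<a<1/2$. There is a $\bar G$, bounded away from zero and one, for which both of the following hold in $\mathcal M(\bar G)$. No everywhere Normal estimator has asymptotic variance at most $BV(S)$ at every step distribution. No confidence interval with asymptotic coverage at least $1-a$ at each distribution has, at every step distribution, length at most $\{BV(S)/n\}^{1/2}$ with probability tending to one.
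\end{theorem}

The proof of (a) uses only sets $S\in\T_1$. Thus Theorem~\ref{main} fails for $\epsilon=0$, and when $p\ge2$ its case (a) fails for $s=\infty$, whatever estimator is used. Part (a) also bears on OHAL. For a step distribution with $p=1$, pooling the propensity score over each flat stretch gives exactly $\tau_0^2=V(S)$. With that limit, the conclusion of Theorem 1 of \citet{ju} therefore cannot hold throughout the HAL model.

\section{Examples}\label{sec:ex}

In each example $W$ is uniform.

\emph{An infinite nonparametric bound.} Let $p=1$, let $Y$ be binary, and take $\bar G_0(w)=1-w$ and $\bar Q_0(w)=1/4+\min(w,t)/2$ for an unknown $t\in(0,1)$. Then $\sigma_0^2=\infty$. However, $S=[0,t]$ satisfies C3, and
\[
V(S)=\var\bar Q_0(W)+\int_0^t\frac{v_0(w)}{1-w}\,dw+2v_0(t).
\]
By Theorem~\ref{main}(c), the estimator is $n^{1/2}$-consistent with variance at most $(1+\epsilon)V(S)$.

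\emph{Unequal variances.} Let $\bar Q_0=\bar G_0=1/2$, and let $v_0$ equal $\eta$ on half of the cube and $1/4$ on the other half. Every pooled propensity score equals $1/2$, so $\tau_0^2=\eta+1/4$. This is also the variance in \citet{bcv}. Here $S=S^{(1)}=\{0\}$, and $\tau_*^2=4\eta/(1+4\eta)$. The ratio $\tau_*^2/\tau_0^2$ tends to zero with $\eta$.

\emph{An absent interaction.} Let $p=2$, let $Y$ be binary, and take $\bar Q_0(w)=(1+w_1+w_2)/4$. Let $\bar G_0=\eta$ on $[0,1/2]^2$ and $\bar G_0=1/2$ elsewhere. The set $S$ consists of the two axes, so $S\in\T_2$. Its basis functions generate $\sigma(W)$, so pooling gains nothing and gives the variance $\sigma_0^2\ge3/(64\eta)$. The weight equal to $4$ on the two off-diagonal quadrants and $0$ elsewhere balances $S=S^{(1)}$. Hence $\tau_*^2\le5/4$ for every $\eta$.

\section{Discussion}\label{sec:disc}

Instrumental basis functions can be removed without rate conditions, at an arbitrarily small cost in variance relative to the benchmark $V_s$. Our results concern a new estimator and do not verify the conditions of \citet{ju} for theirs. Like their theorem, ours is pointwise in $P_0$, and uniform coverage should not be expected of a super-efficient procedure \citep{lp}. We assume that the conditional variance is bounded below, and the comparison with $V_s$ uses continuous covariates. The search over unions of cells is expensive, and we have not studied finite-sample performance. A practical implementation, and a description of all stable sets when $p\ge2$, are left for future work.

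\begin{thebibliography}{99}
\bibitem[Benkeser et~al.(2020)]{bcv} D. Benkeser, W. Cai and M. J. van der Laan. A nonparametric super-efficient estimator of the average treatment effect. \emph{Statistical Science}, 35, 2020.
\bibitem[Benkeser and van~der Laan(2016)]{hal} D. Benkeser and M. J. van der Laan. The highly adaptive lasso estimator. \emph{IEEE International Conference on Data Science and Advanced Analytics}, 2016.
\bibitem[Cai and Low(2004)]{cl} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics}, 32, 2004.
\bibitem[Cand\`es and Tao(2007)]{ct} E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35, 2007.
\bibitem[Christgau and Hansen(2024)]{dope} A. M. Christgau and N. R. Hansen. Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980, 2024.
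\bibitem[Hedberg(1981)]{hedberg} L. I. Hedberg. Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem. \emph{Acta Mathematica}, 147, 1981.
\bibitem[Hirshberg et~al.(2019)]{hmz} D. A. Hirshberg, A. Maleki and J. R. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.
\bibitem[Hirshberg and Wager(2021)]{hw} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Ju et~al.(2020)]{ju} C. Ju, D. Benkeser and M. J. van der Laan. Robust inference on the average treatment effect using the outcome highly adaptive lasso. \emph{Biometrics}, 76, 2020. arXiv:1806.06784.
\bibitem[Leeb and P\"otscher(2008)]{lp} H. Leeb and B. M. P\"otscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142, 2008.
\bibitem[Shortreed and Ertefaie(2017)]{shortreed} S. M. Shortreed and A. Ertefaie. Outcome-adaptive lasso: variable selection for causal inference. \emph{Biometrics}, 73, 2017.
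\bibitem[van~der Laan et~al.(2023)]{adml} L. van der Laan, M. Carone, A. Luedtke and M. J. van der Laan. Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, 2023; revised 2026.
\bibitem[van~der Laan et~al.(2024)]{calib} L. van der Laan, A. Luedtke and M. Carone. Doubly robust inference via calibration. arXiv:2411.02771, 2024.
\bibitem[van~der Vaart(1998)]{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[van~der Vaart and Wellner(1996)]{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Waagepetersen et~al.(2026)]{waag} A. Waagepetersen, A. Risom, N. R. Hansen and A. R. Lundborg. Outcome-adapted automatic debiased machine learning. arXiv:2607.03351, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

We abbreviate ``with probability tending to one'' as w.h.p. Orthants form a VC class, so $\{g\phi_u:u\in[0,1]^p\}$ is $P_0$-Donsker for each fixed $g\in L^2(P_0)$ \citep[Sections 2.5 and 2.6]{vw}.

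\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:var}
Under C2, $c/2\le v_n\le2$ w.h.p. For each fixed integrable $f$, both $P_n(|f|\,|v_n-v_0|)$ and $P_n(|f|\,|1/v_n-1/v_0|)$ are $\op(1)$.
\end{lemma}

\begin{proof}
Call a cube $C$ populated if it contains at least $m^{1/2}$ treated set-aside observations. By Hoeffding's inequality and a union bound, $v_n-\var(Y\mid A=1,W\in C)$ is $\op(1)$ uniformly over populated cubes. This conditional variance is at least $c$ by the law of total variance. As a step function, it converges $\nu$-almost everywhere to $v_0$ by martingale convergence. By Chernoff's bound, w.h.p. every cube with $\pr(A=1,W\in C)\ge2m^{-1/2}$ is populated, and the other cubes have total $\bar G_0\,d\nu$-mass at most $2m^{-1/4}$. Hence $v_n\to v_0$ in $\nu$-measure, in probability. Condition on the set-aside observations, and apply dominated convergence and Markov's inequality.
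\end{proof}

Define $\rho(U,M)$ as $\rho_n(U,M)$, with $P_0$ in place of $P_n$ and an infimum in place of the minimum. Let $M_0$ be the least positive integer with $\rho([0,1]^p,M_0)=0$. Call $(k,U)$ \emph{valid} if $\rho(U,kM_0)=0$.

\begin{lemma}\label{lem:test}
Assume C1 and C2.
\begin{enumerate}
\item[(a)] $\rho(U,M)=0$ if and only if $\bar Q_0$ is in the $L^2(\nu)$-closure of $\F(U,M)$. This holds if $S\subset U$ and $\|\mu_0\|_v\le M$.
\item[(b)] W.h.p. $M_n=M_0$, and w.h.p. a given pair is accepted if and only if it is valid. Also $P_n(\bar Q_n-\bar Q_0)^2=\op(1)$.
\item[(c)] Under C4, $\|\mu_0\|_v\le M_0$, and $S\subset\overline U$ for every valid pair $(k,U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in\F(U,M)$, expanding one factor $\bar Q_0-f$ in basis functions gives
\begin{equation}\label{interp}
P_0\{A(\bar Q_0-f)^2\}\le(\|\mu_0\|_v+M)\sup_u|P_0\{A(\bar Q_0-f)\phi_u\}|.
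\end{equation}
Since $\bar G_0>0$, a uniformly bounded sequence converges in $L^2(\bar G_0\,d\nu)$ exactly when it converges in $L^2(\nu)$. This gives the equivalence in (a). If $S\subset U$ and $\|\mu_0\|_v\le M$, then $\bar Q_0$ is the mean of a random function $\pm\|\mu_0\|_v\phi_u$ with $u\in U$. Averages of independent copies lie in $\F(U,M)$ and converge to it.

Because $\phi_u\phi_{u'}=\phi_{u\vee u'}$, the criterion in step (ii) differs from its population version by $O_{\mathrm p}(n^{-1/2})$, uniformly over $\F([0,1]^p,M)$. This proves the first sentence of (b). With (\ref{interp}) it gives $\nu(\bar Q_n-\bar Q_0)^2=\op(1)$. On the event $M_n=M_0$, replacing $\nu$ by $P_n$ changes this by at most $(M_0+\|\mu_0\|_v)^2\sup_u|(P_n-\nu)\phi_u|=\op(1)$.

For (c), suppose $\rho(U,M)=0$. The coefficient measures of an approximating sequence have a weak$^*$ limit point $\mu$ on $\overline U$ with $\|\mu\|_v\le M$. Under C4, $u\mapsto\nu(g\phi_u)$ is continuous for each integrable $g$. Hence $\mu([0,w])=\bar Q_0(w)=\mu_0([0,w])$ almost everywhere, and by right continuity at every $w\in[0,1)^p$. So $\mu_0$ is the restriction of $\mu$ to $[0,1)^p$, which gives $\|\mu_0\|_v\le M$ and $S\subset\overline U$.
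\end{proof}

The next lemma is a variant of the results of \citet{hmz} and \citet{hw}. We prove it because we need estimated variances, unbounded weights and the case $J(U)=\infty$.

\begin{lemma}\label{lem:weights}
Assume C1 and C2, and fix $U\in\mathcal U_k$. Then $J_n(U)\to J(U)\in(0,\infty]$ in probability. If $J(U)<\infty$, then $\|\gamma_{U,n}-\alpha_U\|_n=\op(1)$. If also $(k,U)$ is valid, then
\[
P_n(A\gamma_{U,n}Y)-\psi_0=P_nD_{\alpha_U}+\op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Taking $h$ constant in (\ref{dual}) shows that $J(U)>0$. Write $\gamma=\gamma_{U,n}$ and $I=I_U(\gamma)$, and fix $h\in\F(U,M)$. We have $2|P_n\{(A\gamma-1)h\}|\le2MI\le nI^2/2+2M^2/n$. Expanding the square and using Lemma~\ref{lem:var},
\begin{equation}\label{key}
\|\gamma-h/v_n\|_n^2+nI^2/2\le J_n(U)-(2\nu h-\kappa h^2)+\op(1).
\end{equation}
By (\ref{dual}), $J_n(U)$ therefore exceeds any given number below $J(U)$ w.h.p.

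Now let $J(U)<\infty$ and $\alpha=\alpha_U$. The process $\mathbb G_n(u)=n^{1/2}P_n\{(A\alpha-1)\phi_u\}$ has mean zero on $U$. It converges weakly in $\ell^\infty(U)$ to a tight Gaussian process $\mathbb G$. Let $\mathcal B$ be the linear space of functions $u\mapsto P_0(Ab\phi_u)$, where $b$ is a bounded function of $W$. We claim that $\mathbb G\in\overline{\mathcal B}$ almost surely. Each covariance function $u\mapsto\E\{\mathbb G(u)\mathbb G(u')\}$ has the form $\nu(q\phi_u)$ with $q$ integrable. Truncating $q/\bar G_0$ shows that it lies in $\overline{\mathcal B}$. Let $u_1,u_2,\dots$ be dense in the standard deviation semimetric. The conditional mean of $\mathbb G$ given $\mathbb G(u_1),\dots,\mathbb G(u_l)$ is a linear combination of covariance functions. It converges to $\mathbb G$ in norm, by martingale convergence in a separable Banach space. This proves the claim.

Given $\delta>0$, tightness now provides bounded $b_1,\dots,b_L$ such that $\mathbb G$ lies in the union of the open $\delta$-balls about the corresponding elements of $\mathcal B$ with probability above $1-\delta$. By the portmanteau theorem, so does $\mathbb G_n$ for large $n$. The weights $\alpha-n^{-1/2}b_l$ give
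\[
J_n(U)\le\min_{l\le L}\Big\{\|\alpha-n^{-1/2}b_l\|_n^2+\sup_{u\in U}|\mathbb G_n(u)-P_n(Ab_l\phi_u)|^2\Big\}.
\]
The right side is at most $J(U)+2\delta^2$ with probability at least $1-\delta-o(1)$. Hence $J_n(U)\to J(U)$.

The right side of (\ref{key}) is now $\kappa(h-g_U)^2+\op(1)$, and so is $\|h/v_n-\alpha\|_n^2$. Letting $h$ approach $g_U$ gives $\|\gamma-\alpha\|_n=\op(1)$ and $I=\op(n^{-1/2})$. Finally,
\[
P_n(A\gamma Y)-\psi_0-P_nD_\alpha=P_n\{(A\gamma-1)\bar Q_0\}+P_n\{A(\gamma-\alpha)(Y-\bar Q_0)\}.
\]
If $(k,U)$ is valid, $\bar Q_0$ is an almost everywhere limit of elements of $\F(U,kM_0)$, so the first term is bounded by $kM_0I$. Given the set-aside data and all $(W_i,A_i)$, the second term has mean zero and variance at most $n^{-1}P_n\{A(\gamma-\alpha)^2\}=\op(n^{-1})$.
\end{proof}

\subsection{Proof of Proposition \ref{stable}}

Choose $k_0$ with $J(T^{(k_0)})<\infty$. For $k\ge k_0$, the functions $g_{T^{(k)}}$ and $g_T$ are the projections of $g_{T^{(k_0)}}$ onto $H(T^{(k)})$ and $H(T)$. Projections onto decreasing closed subspaces converge to the projection onto their intersection. It therefore suffices to show that every $h\in\bigcap_kH(T^{(k)})$ belongs to $H(T)$.

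\medskip\noindent\emph{(a)} Let $\Omega_k$ be the set of $w$ with $|w_j-u_j|>2^{-k}$ for all $u\in T$ and all $j$. On $\Omega_k$, each basis function with a knot in $T^{(k)}$ agrees with one whose knot is in $T$. As $H(T)$ has finite dimension, $h$ agrees almost everywhere on $\Omega_k$ with some $h_k\in H(T)$. The sets $\Omega_k$ increase to a set of full measure, so restriction to $\Omega_k$ is injective on $H(T)$ for large $k$. Thus $h_k$ is eventually constant in $k$, and equal to $h$.

\medskip\noindent\emph{(b)} Let $T=\prod_jT_j$. Its basis functions are closed under multiplication and include $1$. So $H(T)$ consists of the square-integrable functions measurable with respect to the $\sigma$-field they generate. This $\sigma$-field is generated by the maps $t_j(w)=\max(T_j\cap[0,w_j])$. A \emph{gap} of $T_j$ is a component of $[0,1]\setminus T_j$. Fix a compact interval inside a gap. For large $k$, no basis function with a knot in $T^{(k)}$ varies with $w_j$ in that interval. Hence the same is true almost everywhere of $h$. The bounded function $\arctan h$ is therefore fixed by the operator that averages $w_j$ uniformly over each gap of $T_j$. The product of these $p$ operators is conditional expectation given $(t_1,\dots,t_p)$ under Lebesgue measure. Since $\kappa$ and Lebesgue measure have the same null sets, $h\in H(T)$.

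\medskip\noindent\emph{(c)} By C2, $\kappa$ is comparable to a product of probability measures, each equivalent to Lebesgue measure. Their distribution functions are increasing homeomorphisms. Applying them coordinatewise preserves basis functions, product sets and neighborhoods. Every neighborhood of $T$ contains some $T^{(k)}$, so $h\in H(U)$ for every neighborhood $U$ of $T$. As equivalent norms have the same closed spans, we may take $\kappa$ to be Lebesgue measure.

Let $X_p$ be the Hilbert space of functions $f(u)=\int\phi_u(w)q(w)\,dw$ with $q\in L^2$, normed by $\|f\|=\|q\|_2$. Let $\mathcal N(T)$ be the closed subspace of functions that vanish on $T$, and $\mathcal N_0(T)$ the subspace of those that vanish near $T$. We show that
\begin{equation}\label{synth}
\mathcal N_0(T)\text{ is dense in }\mathcal N(T)\text{ for every finite union }T\text{ of product sets.}
\end{equation}
This suffices. Indeed, $q\perp H(T)$ means $f\in\mathcal N(T)$, while $f\in\mathcal N_0(T)$ implies $q\perp h$. So (\ref{synth}) makes $h$ orthogonal to $H(T)^\perp$. Statements like (\ref{synth}) are known as spectral synthesis; see \citet{hedberg} for isotropic Sobolev spaces.

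We use induction on $p$, starting from the trivial case $X_0=\mathbb R$. Write $T=\bigcup_{l\le s}E_l\times B_l$, where $E_l\subset[0,1]$ is closed and $B_l\subset[0,1]^{p-1}$ is a product set. Regard $f\in X_p$ as an absolutely continuous map from $[0,1]$ to $X_{p-1}$, with $f(1)=0$ and $\|f\|^2=\int\|f'(x)\|^2dx$. For nonempty $L\subset\{1,\dots,s\}$, put
\[
E_L=\bigcap_{l\in L}E_l,\qquad\mathcal N_L=\bigcap_{l\in L}\mathcal N(B_l).
\]
Then $f\in\mathcal N(T)$ exactly when $f(x)\in\mathcal N_L$ for all $L$ and all $x\in E_L$. Say that $f$ is \emph{settled} for $L$ if $f(x)\in\mathcal N_L$ throughout a neighborhood of $E_L$. This is vacuous if $E_L$ is empty.

List the sets $L$ in order of nonincreasing size. Suppose that $f\in\mathcal N(T)$ is settled for all sets preceding $L$, and hence for all strict supersets of $L$. Suppose also that $E_L$ is nonempty. Let $\Pi$ be the orthogonal projection onto $\mathcal N_L$, and put $g=f-\Pi f$. With $d(x)$ the distance to $E_L$, define
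\[
\chi_\delta=\min\{1,(2-d/\delta)_+\},\qquad f_\delta=f-\chi_\delta g .
\]
Then $f_\delta$ is settled for $L$. The map $g$ vanishes on $E_L$, so $g'=0$ almost everywhere there. Hardy's inequality, applied from the endpoints in $E_L$ of each gap, gives $\int_{d>0}\|g\|^2/d^2\le4\int\|g'\|^2$. Therefore
\[
\|f_\delta-f\|^2\le2\int_{0<d<2\delta}\big(\|g'\|^2+4\|g\|^2/d^2\big)\longrightarrow0\qquad(\delta\to0).
\]

We check that the other constraints survive. Let $L'$ be any nonempty index set. If $L'\subset L$, then $f_\delta(x)$ is a convex combination of $f(x)$ and $\Pi f(x)\in\mathcal N_{L'}$. So it lies in $\mathcal N_{L'}$ whenever $f(x)$ does. If $L'\not\subset L$, then $f$ is settled for $L\cup L'$, so $g=0$ on an open set containing $E_L\cap E_{L'}$. The rest of $E_{L'}$ is compact and disjoint from $E_L$. Hence $f_\delta=f$ near $E_{L'}$ for small $\delta$. It follows that, for small $\delta$, $f_\delta$ lies in $\mathcal N(T)$ and remains settled for all earlier sets.

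After finitely many arbitrarily small changes we may thus assume that, for some $\delta>0$ and every $l$, $f(x)\in\mathcal N(B_l)$ whenever $x$ is within $2\delta$ of $E_l$. Piecewise linear interpolants of $f$ on dyadic grids converge to $f$ in $X_p$. Take one with mesh below $\delta$. Its value at a node vanishes on the union of those $B_l$ for which the node is within $2\delta$ of $E_l$. By the induction hypothesis, we may replace this value by an arbitrarily close one that vanishes near that union, keeping the value $0$ at the node $1$. The resulting interpolant vanishes near each $E_l\times B_l$. This proves (\ref{synth}). \qed

\subsection{Proof of Proposition \ref{fixed}}

Let $\lambda_n$ be the minimizer in step (iv), $\Gamma_n^*$ the minimum, and $\gamma=\gamma_{r,n}$. Since $\|\gamma_j\|_n^2\le c_j$, convexity gives
\begin{equation}\label{vertex}
2\|\gamma\|_n^2\le\Gamma_n^*\le2\min_jc_j .
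\end{equation}
By C3 and Lemma~\ref{lem:test}(a), some pair $(k,S^{(k)})$ is valid with $J(S^{(k)})<\infty$. By Lemmas~\ref{lem:test}(b) and \ref{lem:weights}, there is thus a constant $K$ with $\Gamma_n^*\le K$ w.h.p.

The partial derivatives of $\Gamma_n$ at $\lambda_n$ are equal on the support of $\lambda_n$. For $j$ in that support, averaging them gives
\[
2\langle\gamma,\gamma_j\rangle_n+c_j=2\|\gamma\|_n^2+\sum_i\lambda_{n,i}c_i\le2\Gamma_n^* .
\]
Also $2\langle\gamma,\gamma_j\rangle_n\ge-2\|\gamma\|_n^2-\|\gamma_j\|_n^2/2\ge-\Gamma_n^*-c_j/2$. Hence $c_j\le6\Gamma_n^*$. So w.h.p. every pair in the support has $k\le r+6K$ and $J_n(U)\le6K$. Only finitely many pairs have $k\le r+6K$. Let $\mathcal J$ consist of those that are valid and have $J(U)<\infty$. By Lemmas~\ref{lem:test}(b) and \ref{lem:weights}, w.h.p. the support lies in $\mathcal J$ and all of $\mathcal J$ is accepted. On that event $\lambda_n$ minimizes $\Gamma_n$ over the fixed simplex indexed by $\mathcal J$.

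On this simplex, $\Gamma_n$ converges uniformly in probability to
\[
\Gamma(\lambda)=\|\alpha_\lambda\|_0^2+\sum_j\lambda_j\{J(U_j)+(k_j-r)_+\},\qquad\alpha_\lambda=\sum_j\lambda_j\alpha_{U_j}.
\]
Let $\lambda^*$ minimize $\Gamma$, and put $\alpha_r=\alpha_{\lambda^*}$. The first-order condition gives $\Gamma(\lambda)-\Gamma(\lambda^*)\ge\|\alpha_\lambda-\alpha_r\|_0^2$, so $\|\alpha_{\lambda_n}-\alpha_r\|_0=\op(1)$. On the finite-dimensional span of the $\alpha_{U_j}$, the norm $\|\cdot\|_n$ converges to $\|\cdot\|_0$, and the linear form $\alpha\mapsto n^{1/2}P_n\{A\alpha(Y-\bar Q_0)\}$ has norm $O_{\mathrm p}(1)$. With Lemma~\ref{lem:weights}, this proves the convergence of the weights and the expansion.

Passing to the limit in (\ref{vertex}) gives $\|\alpha_r\|_0^2\le J(U)$ for every valid pair with $k\le r$. The pair $(1,[0,1]^p)$ is valid. By Lemma~\ref{lem:test}, so is $(r,S^{(r)})$ if $r\ge\|\mu_0\|_v$ or C4 holds. Under C4, a weight that balances $U$ also balances $\overline U$, by continuity in the knot. Lemma~\ref{lem:test}(c) then shows that $\alpha_r$ balances $S$. \qed

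\subsection{Proof of Theorem \ref{main}}

Put $J_s=V_s-\var\bar Q_0\in(0,\infty]$. In cases (a) and (b), every $T\in\T_s$ is stable by Proposition~\ref{stable}, so $V^+(S)\le V^+(T)=V(T)$ whenever $S\subset T$. In case (c), $V^+(S)=V(S)$. Thus $V^+(S)\le V_s$ in all cases. By Proposition~\ref{fixed} and C3,
\begin{equation}\label{upper}
\limsup_{r\to\infty}\|\alpha_r\|_0^2\text{ is finite and at most }J_s .
\end{equation}

Define $\delta_r$, $\ell_r$ and $L_r$ as in step (v), with $\nu$ in place of $P_n$, with $\kappa$ in place of the measure $f\mapsto P_n(Af/v_n)$, and with ``valid'' in place of ``accepted''. By C4, $\delta_r>0$ and $\delta_r\to0$. Only $M\le1/\delta_r$ matters in $\ell_r$, and only $M\le1/\delta_{r,n}$ matters in $\ell_{r,n}$. For $h\in\F(U,M)$ we have $h^2\in\F([0,1]^p,M^2)$, and also $|\phi_u-\phi_{u'}|=\phi_u+\phi_{u'}-2\phi_{u\vee u'}$. Uniform convergence over orthants and Lemmas~\ref{lem:var} and \ref{lem:test}(b) therefore give $L_{r,n}\to L_r$ in probability for each fixed $r$. We claim that
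\begin{equation}\label{cert}
L_r\le J_s\text{ for all }r,\qquad L_r\to J_s .
\end{equation}

Let $S\subset T\in\T_s$, so that $(r,T^{(r)})$ is valid. Given $h\in\F(T^{(r)},M)$, move each knot to a point of $T$ in the same cell. This produces $\tilde h\in\F(T,M)$ with $(\nu+\kappa)|h-\tilde h|\le M\delta_r$. Both functions are bounded by $M$, so
\[
2\nu h-\kappa h^2-2(M+M^2)\delta_r\le2\nu\tilde h-\kappa\tilde h^2\le J(T).
\]
This proves the inequality in (\ref{cert}).

For the limit, let $T_r\in\T_s$ attain $L_r$. The nonempty closed subsets of a compact metric space form a compact space in the Hausdorff metric. Finite products and unions are continuous in that metric, so $\T_s$ is compact. Along a subsequence realizing $\liminf L_r$, we may assume $T_r\to T\in\T_s$. By Lemma~\ref{lem:test}(c), $S$ lies within $2^{-r}$ of $T_r$, so $S\subset T$. Fix $h\in\F(T,M)$ and move its knots to nearest points of $T_r$. By C4, the resulting $h_r\in\F(T_r^{(r)},M)$ converge boundedly and almost everywhere to $h$. As $\delta_r\to0$, we get $\liminf L_r\ge2\nu h-\kappa h^2$. Hence $\liminf L_r\ge J(T)\ge J_s$, which proves (\ref{cert}).

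For fixed $r$, $a_{r,n}$ converges in probability to $a_r=\{(1+\epsilon)L_r-\|\alpha_r\|_0^2\}_+$. By (\ref{upper}) and (\ref{cert}), $\liminf_ra_r>0$, so $a_1+\dots+a_R>1$ for some finite $R$. Thus w.h.p. step (vi) uses only the resolutions $r\le R$. Their coefficients converge in probability to constants $\omega_r\ge0$ that sum to one, and $\omega_r>0$ only if $a_r>0$.

Put $\alpha^*=\sum_{r\le R}\omega_r\alpha_r$. Proposition~\ref{fixed} gives the expansion, the convergence $\|\gamma_n^*-\alpha^*\|_n=\op(1)$, and the balance of $S$. Balance implies $\tau_*^2\ge V(S)>0$. If $\omega_r>0$, then $\|\alpha_r\|_0^2\le(1+\epsilon)L_r\le(1+\epsilon)J_s$. Every $r$ also satisfies $\|\alpha_r\|_0^2\le J(S^{(1)})$. Both upper bounds on $\tau_*^2$ follow by convexity. Consistency of $\tau_n^2$ follows from Lemmas~\ref{lem:var} and \ref{lem:test}(b). \qed

\subsection{Proof of Theorem \ref{lower}}

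Both parts use a gliding hump construction. Write $\psi(P)$ for the target at $P$, and keep the law of $Y$ given $A=0$ fixed. Measure a change of distribution by the total variation of the change in $\mu_0$, plus the supremum norm of the change in the density of $W$.

Start from uniform $W$ and $\bar Q=1/2$. Suppose that at each stage, for all large $n$, we can pass from the current step distribution to another one $P'$, at distance $O(n^{-1/2})$, such that
\begin{equation}\label{hump}
\pr_{P'}\{\psi_n\ge\psi(P')-2n^{-1/2}\}\le b,
\end{equation}
where $b<1/2$ is fixed. Choose the sample size $n_l$ at stage $l$ to grow so quickly that all changes total less than $1/4$, and the changes after stage $l$ total at most $n_l^{-2}$. The distributions then converge to some $P_\infty\in\mathcal M(\bar G)$. The changes after stage $l$ move the target by $O(n_l^{-2})$. They move the law of $n_l$ observations by $O(n_l^{-1})$ in total variation. Hence
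\begin{equation}\label{fail}
\liminf_n\pr_{P_\infty}\{\psi_n\ge\psi(P_\infty)-n^{-1/2}\}<1/2,
\end{equation}
which rules out a mean-zero Normal limit at $P_\infty$. Additional uniform coordinates play no role, so we take $p=1$ in (a) and $p=2$ in (b).

\medskip\noindent\emph{(a)} Suppose such an estimator $\psi_n$ exists, and let $P$ be the current step distribution. Form $S'$ by adding a new knot in $(0,1)$ to $S$. The conditional variance is constant between knots. So $\alpha_S$ and $\alpha_{S'}$ are the inverse probabilities of treatment given the respective intervals. They differ because $\bar G$ is strictly increasing. By uniqueness of the optimal weight, $V'=V(S')$ exceeds $V=V(S)$.

Follow the path (\ref{path}) with the step function $h=g_{S'}$, and let $P'$ correspond to $\theta=tn^{-1/2}$. The score is $D_{\alpha_{S'}}$. The Fisher information and the derivative of the target both equal $V'$. For $tV'>2$, the event in (\ref{hump}) has limiting $P$-probability at most $1-\Phi(z)$, where $z=(tV'-2)/V^{1/2}$. Under $P$, the log likelihood ratio converges to $N(-t^2V'/2,t^2V')$. By the Neyman--Pearson lemma, the $P'$-probability of the event has limit superior at most $1-\Phi(z-t\sqrt{V'})$. Since $V'>V$, this tends to zero as $t\to\infty$. So (\ref{hump}) holds with $b=1/4$, a contradiction.

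\medskip\noindent\emph{(b)} We may assume $a\ge1/4$. Put $C=2B^{1/2}$ and $K=5(C+3)$. Choose $\delta\in(0,1)$ with $b=(a+2\delta)/(1-\delta)<1/2$, and then $\eta\in(0,1/2)$ with $\exp(48K^2\eta)<1+\delta^2$. Let $\bar G=\eta$ on $\{w_2\le1/2\}$ and $\bar G=1/2$ elsewhere. The covariates stay uniform throughout.

Suppose that an estimator or an interval as described exists. Let $\psi_n$ be the estimator, or the upper endpoint of the interval. At every step distribution with $V(S)\le4$ we then have
\begin{equation}\label{tail}
\limsup_n\pr_P[n^{1/2}\{\psi_n-\psi(P)\}>C]\le a .
\end{equation}
We derive (\ref{hump}). This suffices, since (\ref{fail}) also contradicts coverage $1-a>1/2$.

A \emph{chain} is a sequence $0=x^0,x^1,\dots,x^m=(1/2,1/2)$ whose increments $d^i=x^i-x^{i-1}$ have positive coordinates. Its \emph{slope} is $\max_id_2^i/d_1^i$. The bands $R_i=\{\phi_{x^{i-1}}-\phi_{x^i}=1\}$ and the square $[1/2,1]^2$ partition the unit square. The band $R_i$ has area at most $d_1^i+d_2^i$ and contains $[x_1^{i-1},x_1^i)\times(1/2,1]$. If the slope is at most $2$, then
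\[
\pr(A=1\mid W\in R_i)\ge(d_1^i/4)/(3d_1^i)=1/12 .
\]
The inverse probability of treatment given this partition balances the chain. Hence $V(S)\le12/4+1/4<4$ whenever $S$ lies in a chain of slope at most $2$.

At stage $l\ge1$, put $\beta=\beta_l=2^{-l}/6$. Suppose that the current regression $\bar Q$ has its knots in a chain of slope at most $\prod_{k<l}(1+3\beta_k)$. The infinite product is below $2$, so (\ref{tail}) applies. Subdivide each link evenly, which leaves the slope unchanged. Draw independent uniform signs $\xi_i$ and independent $t_i$ uniform on $[1/3,2/3]$, and define
\[
y^i=x^{i-1}+\big(t_id_1^i,\ (t_i+\xi_i\beta)d_2^i\big),\qquad h=\sum_i\xi_i(\phi_{x^{i-1}}-\phi_{y^i}).
\]
Inserting the $y^i$ gives a chain whose slope is larger by a factor of at most $1+3\beta$. The $i$th term of $h$ is supported in $R_i$, so $|h|\le1$.

Averaged over $\xi_i$, the $i$th term is half the indicator of a horizontal strip. The strip lies in $\{w_2\le1/2\}$, and has height $2\beta d_2^i$ and length at least $1/2$. It covers any given point with probability at most $6\beta$ over $t_i$. Thus the mean $\bar h$ of $h$ satisfies
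\[
0\le\bar h\le3\beta I(w_2\le1/2),\qquad\textstyle\int\bar h\ge\beta/4 .
\]

Let $P_h$ have regression $\bar Q+Kh/(\beta n^{1/2})$. We compare $P^n$ with the mixture of the $P_h^n$ by the usual second moment method, as in \citet{cl}. With $h'$ an independent copy of $h$, their $\chi^2$-divergence satisfies
\[
1+\chi^2=\E(1+Z/n)^n\le\E e^Z,\qquad Z=\frac{K^2}{\beta^2}\int\frac{\bar Ghh'}{\bar Q(1-\bar Q)} .
\]
Since $\bar Q(1-\bar Q)\ge3/16$, we have $\E Z\le48K^2\eta$. Both $Z$ and $\int h$ are sums of independent terms, each bounded by a constant times the area of its band. They are therefore bounded, and their variances tend to zero as the subdivision becomes finer. Neither depends on $n$. Fix a subdivision so fine that $\E e^Z\le1+\delta^2$ and $\pr(\int h\ge\beta/5)\ge1-\delta$.

The mixture is then within $\delta$ of $P^n$ in total variation. By (\ref{tail}), for large $n$ it gives probability at most $a+2\delta$ to the event $n^{1/2}\{\psi_n-\psi(P)\}>C$. Hence some $h$ with $\int h\ge\beta/5$ gives this event $P_h$-probability at most $b$. For that $h$ we have $\psi(P_h)\ge\psi(P)+(C+3)n^{-1/2}$, so (\ref{hump}) holds with $P'=P_h$. The subdivision is fixed, so the change has size $O(n^{-1/2})$. The new knots lie in a chain of the required slope, and the construction continues. \qed

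\end{document}
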